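\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\renewcommand{\labelenumi}{(\arabic{enumi})}

\newcommand{\LL}{\mathcal{L}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{Ranking-Preserving Profile Matching:\\
The Finite Lattices on Which Plausibility Suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In filter-based profile matching, profiles are upward closed sets in a finite lattice of concepts, and matching values are computed from weights on the concepts. Martinez-Gil, Paoletti, R\'acz, Sali and Schewe stated that suitable weights preserve the rankings of any expert who obeys eight plausibility constraints. We show that this fails on a lattice with six elements, and we determine exactly where it is true: on the lattices that contain none of eight explicit posets, each with at most six elements. For an arbitrary finite lattice we obtain a necessary and sufficient condition from a canonical decomposition into pieces, called knots. If the largest knot has $\beta$ elements, it suffices to test at most $\beta$ comparisons at a time, inside single knots. Conversely, on every finite lattice some expert can be refuted only by testing $\Omega(\beta^{1/3})$ comparisons at once, provided $\beta$ exceeds an absolute constant. Hence, on a class of finite lattices, the existence of ranking-preserving weights can be characterised by ordinal constraints of bounded arity if and only if the knots have bounded size.
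\end{abstract}

\section{Introduction}

A recruiter who compares applicants with a vacancy has to decide which of several sets of skills comes closest to a requested set. Skills are not independent, as special ones imply general ones. Martinez-Gil, Paoletti, R\'acz, Sali and Schewe \cite{source} therefore represent profiles by filters, that is non-empty upward closed sets, in a lattice $\LL$. They measure the fit of a given profile $\F$ to a requested profile $\G$ by $w(\F\cap\G)/w(\G)$, where $w$ assigns weights to the concepts.

The weights are meant to be learnt from an expert. The main theorem on this task \cite[Theorem 4.5]{source} asserts that weights preserving the expert's rankings exist whenever the expert obeys eight plausibility constraints. In this generality the assertion is false. Its proof relies on \cite[Lemma 4.4]{source}, which implies de Finetti's conjecture for linear orders, refuted in \cite{kps}, and Example \ref{ex-hexagon} below is a counterexample to the theorem itself. Whether the conclusion holds depends on the lattice. So one wants to know for which lattices the eight constraints are enough, and how much must be added for the others.

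\subsection{Our Contribution}

Call a poset a \emph{knot} if every split into a non-empty upper and a non-empty lower part separates at least two incomparable pairs. Let $\beta(\LL)$ be the size of the largest knot in the finite lattice $\LL$.

Our first main result, Theorem \ref{thm-class}, gives the exact range of validity of the theorem of \cite{source}, with its hypotheses and conclusion unchanged. It holds for $\LL$ if and only if $\LL$ contains none of the eight posets of Table \ref{tab}. Equivalently, every maximal knot is a point, an antichain with three or four elements, or a four-element poset with exactly one comparable pair. Ties in the expert's rankings are allowed.

Our second main result repairs the theorem on all finite lattices. Let $\kappa(\LL)$ be the least $k$ such that a plausible expert has ranking-preserving weights as soon as any $k$ of the expert's strict comparisons can be satisfied simultaneously. The claim of \cite{source} is that $\kappa(\LL)=0$. Theorems \ref{thm-local} and \ref{thm-lower} show that
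\[ \kappa(\LL)\;\le\;\beta(\LL)\;\le\;C\,(\kappa(\LL)+3)^3 \]
for an absolute constant $C$, and that only comparisons inside single knots need to be tested. The first inequality is attained up to a constant factor by large antichains. We do not know whether the exponent $3$ can be lowered. As a consequence, ordinal constraints of bounded arity can complete the list of \cite{source} on a class of finite lattices exactly when $\beta$ is bounded on the class (Theorem \ref{thm-arity}).

\subsection{Related Work}

If the concepts other than top and bottom form an antichain, the problem is essentially that of comparative probability. Kraft, Pratt and Seidenberg \cite{kps} showed that de Finetti's axioms suffice for four atoms but not for five. They and Scott \cite{scott} characterised representability by cancellation conditions. For linear orders on $n\ge5$ atoms the number of distinct comparisons needed in these conditions lies between $n-1$ and $n+1$ \cite{fishburn96,fishburn97}, and the lower bound has been raised for particular $n$ \cite{conder,marshall}. Our $\kappa$ is the analogue of this number, except that positivity of the weights is not counted as a comparison.

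A disjoint union of chains leads to additive conjoint measurement on a finite product. It is classical that independence does not suffice on a $3\times3$ product \cite{klst}, and the cancellation conditions required on larger products are studied in \cite{fishburn97,fishburn01,ng}. Wakker \cite{wakker} treats rank-ordered subsets of products under solvability assumptions. Proofs that no finite list of axioms suffices go back to Scott and Suppes \cite{scottsuppes}; see \cite{ibeling} for comparative probability. These works concern particular families of domains. We know of no earlier classification, and no lower bound, that covers the upward closed sets of all finite lattices.

Several of our tools are taken from this literature. Two of the eight obstructions are the classical ones just mentioned. Non-representable orders are obtained by breaking the ties of a weighting, as in \cite{kps,fishburn96,conder}, and extended lexicographically, as in \cite{maclagan}. The bound on the number of comparisons by the dimension is the usual convexity argument. We also use that complete lattices are retracts of the posets containing them \cite{bb}.

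\subsection{Organisation of the Article}

Section \ref{sec-prelim} translates plausible experts into orders on filters and introduces knots. Section \ref{sec-learn} constructs weights. Section \ref{sec-class} contains the classification and Section \ref{sec-lower} the lower bound. Section \ref{sec-concl} states what remains open.

\section{Matching Measures and Plausible Orders}\label{sec-prelim}

Throughout, $\LL$ is a finite lattice with at least two elements and top $\top$, and $P=\LL\setminus\{\top\}$. Subposets always carry the induced order. As in \cite{source}, a \emph{filter} is a non-empty up-set of $\LL$, and $\mathbb F$ is the set of filters. Deleting $\top$ identifies $\mathbb F$ with the set of all up-sets of $P$. We write $\F+C$ and $\F-C$ for adding and removing one element.

\subsection{Plausibility Constraints}

A \emph{weighting} assigns positive reals to the elements and is extended additively to sets. On $\LL$ it defines the \emph{matching measure} $\mu(\F,\G)=w(\F\cap\G)/w(\G)$, which does not change if we normalise to $w(\LL)=1$. The next definition is that of \cite{source}.

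\begin{definition}
A function $h:\mathbb F\times\mathbb F\to[0,1]$ is \emph{plausible} if the following hold whenever all arguments are filters.
\begin{enumerate}
\item $h(\F,\G)=1$ if $\G\subseteq\F$.
\item $h(\F,\G)=h(\F\cap\G,\G)$.
\item $h(\F,\G)<h(\F,\G-C)$ if $C\in\G\setminus\F$.
\item $h(\F,\G)\le h(\F+C,\G+C)$.
\item $h(\F_1,\G)<h(\F_2,\G)\Rightarrow h(\F_1+C,\G)<h(\F_2+C,\G)$ if $C\in\G\setminus(\F_1\cup\F_2)$.
\item $h(\F_1,\G)>h(\F_2,\G)\Leftrightarrow h(\F,\F_1\cap\G)<h(\F,\F_2\cap\G)$ if $\F\cap\F_1\cap\G=\F\cap\F_2\cap\G$.
\item $h(\F,\G_1)<h(\F,\G_2)\Rightarrow h(\F+C,\G_1)<h(\F+C,\G_2)$ if $C\in\G_1\cap\G_2$ and $\F\cap\G_1=\F\cap\G_2$.
\item $h(\F_1,\G)<h(\F_2,\G)\Rightarrow h(\F_1,\G')<h(\F_2,\G')$ if $\G'\cap\F_i=\G\cap\F_i$ for $i=1,2$.
\end{enumerate}
A matching measure $\mu$ is \emph{ranking-preserving} for $h$ if it satisfies every inequality $h(\F_1,\G)>h(\F_2,\G)$, and every inequality $h(\F,\G_1)>h(\F,\G_2)$ with $\F\cap\G_1=\F\cap\G_2$, that holds for $h$.
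\end{definition}

\begin{definition}
A \emph{plausible order} on a finite poset is a total preorder $\preceq$ on its up-sets such that
\begin{itemize}
\item[(M)] $U\subsetneq V$ implies $U\prec V$, and
\item[(I)] $U\prec V$ implies $U+x\prec V+x$, if $x\notin U\cup V$ and both new sets are up-sets.
\end{itemize}
A weighting \emph{satisfies} the comparison $U\prec V$ if $w(U)<w(V)$. The order is \emph{realisable} if one weighting satisfies all strict comparisons. It is \emph{$k$-consistent} if every set of at most $k$ strict comparisons is satisfied by some weighting. The least $k\ge0$ for which all $k$-consistent plausible orders on $P$ are realisable is denoted by $\kappa(\LL)$.
\end{definition}

\begin{lemma}\label{lem-translate}
For plausible $h$ put $\F\preceq\G$ iff $h(\F,\LL)\le h(\G,\LL)$. This is a plausible order on $P$, and it is realisable iff $h$ has a ranking-preserving matching measure. Every plausible order on $P$ arises in this way.
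\end{lemma}

\begin{proof}
Constraint (6) with $\G=\LL$ gives
\begin{equation}\label{eq-row}
h(\F,\G_1)>h(\F,\G_2)\iff\G_1\prec\G_2\qquad\text{if }\F\cap\G_1=\F\cap\G_2 .
\end{equation}
Constraint (6) with $\F=\{\top\}$, followed by \eqref{eq-row}, gives
\begin{equation}\label{eq-col}
h(\F_1,\G)>h(\F_2,\G)\iff\F_1\cap\G\succ\F_2\cap\G .
\end{equation}
Now (M) follows from constraint (3) with $\F=\{\top\}$, and (I) is constraint (5) with $\G=\LL$. By \eqref{eq-row} and \eqref{eq-col}, a matching measure is ranking-preserving exactly when its weighting satisfies all strict comparisons.

Conversely, number the classes of a plausible order $1,2,\dots$ from below. Let $u(\F)=2^{-i}$ for $\F$ in class $i$, and put
\begin{equation}\label{eq-h}
h(\F,\G)=1-u(\F\cap\G)+u(\G).
\end{equation}
This function has values in $[0,1]$ and satisfies constraints (1)--(3) as well as the equivalences \eqref{eq-row} and \eqref{eq-col}. These equivalences and (I) give constraints (5)--(8). Constraint (4) follows from (M) if $C\in\G$. Otherwise it says $u(\E)-u(\E+C)\ge u(\G)-u(\G+C)$ for $\E=\F\cap\G$. This is trivial if $\E=\G$. If $\E\ne\G$, the left side is at least $u(\E)/2\ge u(\G)$.
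\end{proof}

Allowing zero weights would change nothing: $\mu$ is defined only if $w(\top)>0$, and (M) forces the other weights to be positive.

\begin{example}\label{ex-hexagon}
Let $\LL$ consist of two chains $\top>A_1>A_2>\bot$ and $\top>B_1>B_2>\bot$. Write $ij$ for the proper filter with $i$ of the $A$'s and $j$ of the $B$'s. The order
\[ 00\prec10\prec01\prec11\prec02\prec20\prec21\prec12\prec22\prec\LL \]
satisfies (M). It also satisfies (I), because two filters to which the same element can be added are nested. So \eqref{eq-h} defines a plausible $h$. But $10\prec01$ and $21\prec12$ require $w(A_1)<w(B_1)$ and $w(A_2)<w(B_2)$, which contradicts $02\prec20$.
\end{example}

\subsection{Knots}

We regard a poset as a graph in which \emph{adjacent} means incomparable. The following standard facts (see \cite{golumbic}) will be used constantly.
\begin{itemize}
\item[(G1)] Of two disjoint connected sets with no edge between them, one lies entirely below the other.
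\item[(G2)] An element lying between two neighbours of $a$ is a neighbour of $a$.
\item[(G3)] A chordless path $x_0,\dots,x_m$ with $x_0<x_m$ has $x_i<x_j$ for all $j\ge i+2$. Chordless cycles have length at most $4$.
\item[(G4)] If all degrees are at most $D$, then adjacent elements are fewer than $2D$ places apart in any linear extension.
\end{itemize}
For (G4), note that each element placed between the two is adjacent to one of them.

\begin{definition}
A \emph{thin cut} of a poset is a partition into a non-empty up-set $X$ and a non-empty down-set $Y$ with at most one edge between them. A \emph{knot} is a non-empty poset without a thin cut. The largest size of a knot in $P$ is denoted by $\beta(\LL)$.
\end{definition}

Splitting along thin cuts as long as possible partitions $P$ into knots $K_1,\dots,K_r$ such that each $K_1\cup\dots\cup K_j$ is an up-set. No knot contained in $P$ is ever split, since the trace of the cut would be a thin cut of it. So the $K_j$ are precisely the maximal knots.

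\begin{lemma}\label{lem-knot}
A knot is connected, each of its bridges ends in a leaf, and no leaf is a maximal or minimal element.
\end{lemma}

\begin{proof}
If there were several components, the highest one would give a thin cut by (G1). A maximal or minimal leaf would give one too. Suppose a bridge $xy$ has sides $X\ni x$ and $Y\ni y$, both of size at least two. By (G1), each element of $X-x$ is above or below all of $Y$, and vice versa. Say some element of $X-x$ is above $Y$. Then all of $Y-y$ is below $X$, and hence all of $X-x$ is above $Y$. So $(X,Y)$ is a thin cut.
\end{proof}

\section{Learning Matching Measures Knot by Knot}\label{sec-learn}

In this section we construct weights. We first reduce the problem to knots and then solve it on the smallest ones.

\subsection{Thin Cuts}

\begin{lemma}\label{lem-glue}
Let $(X,Y)$ be a thin cut. A plausible order is realisable if its restrictions to the up-sets contained in $X$ and to the up-sets containing $X$ are realisable.
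\end{lemma}

\begin{proof}
The restrictions are plausible orders on $X$ and on $Y$. Take weightings realising them, and let $w$ be their union. We may scale the two parts independently. By (M), all comparisons among up-sets comparable with $X$ under inclusion are satisfied. Any other up-set misses some $x\in X$ and contains some $y\in Y$. Then $xy$ is the edge across the cut, so the only possible such set is $E=X-x+y$.

If $E$ is tied with $X$, scale so that $w(x)=w(y)$. If $E\prec X$, choose $\tau$ with
\[ \max\{w(U)\mid U\subseteq X,\ U\prec E\}<\tau<\min\{w(U)\mid U\subseteq X,\ U\succ E\}. \]
This is possible by transitivity. As $X-x$ occurs on the left and $X$ on the right, we can scale the weights on $Y$ to get $w(E)=\tau<w(X)$. If $E\succ X$, choose $\tau$ with
\[ \max\{w(U\cap Y)\mid U\supseteq X,\ U\prec E\}<\tau<\min\{w(U\cap Y)\mid U\supseteq X,\ U\succ E\}. \]
The sets $X$ and $X+y$ show that $0<\tau<w(y)$. Scale the weights on $X$ so that $w(x)=w(y)-\tau$, that is, $w(E)=w(X)+\tau$. In each case all comparisons with $E$ are satisfied.
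\end{proof}

Put $\mathbb F_j=\{\F\in\mathbb F\mid K_1\cup\dots\cup K_{j-1}\subseteq\F-\top\subseteq K_1\cup\dots\cup K_j\}$. These filters correspond to the up-sets of the knot $K_j$.

\begin{theorem}\label{thm-local}
A plausible $h$ on a finite lattice has a ranking-preserving matching measure iff it satisfies the following constraint for every maximal knot $K_j$.
\begin{itemize}
\item[\rm(9)] If $m\le|K_j|$, and $\F_i,\G_i\in\mathbb F_j$ satisfy $h(\F_i,\LL)<h(\G_i,\LL)$ for $i=1,\dots,m$, then some weighting of $K_j$ has $w(\F_i\cap K_j)<w(\G_i\cap K_j)$ for all $i$.
\end{itemize}
In particular, $\kappa(\LL)\le\beta(\LL)$.
\end{theorem}

\begin{proof}
Necessity is clear. The normalised weightings of $K_j$ form an open simplex of dimension $|K_j|-1$, and each comparison defines a convex subset of it. By (9) and Helly's theorem the order on $\mathbb F_j$ is realisable. Now apply Lemma \ref{lem-glue} to the successive cuts, and then Lemma \ref{lem-translate}.
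\end{proof}

\subsection{Small Knots}

Call a poset \emph{small} if it is a point, an antichain with three or four elements, or a four-element poset with exactly one comparable pair. Condition (I) allows a tie to be broken when an element is added, so it is weaker than de Finetti's axiom. Even for antichains we therefore cannot just quote \cite{kps}.

\begin{lemma}\label{lem-small}
Every plausible order on a small poset is realisable.
\end{lemma}

\begin{proof}
Pass to complements and reverse the order. This gives a strictly monotone total preorder on down-sets, again written $\preceq$, which is realised by the same weightings. By (I), adding a common element preserves \emph{weak} comparisons, and removing one preserves strict comparisons. So we need only satisfy the strict comparisons from which no common element can be removed. We write sets as words. The case of a point is trivial.

\emph{Antichains.} Let $a\preceq b\preceq c\preceq d$. We use weights $1$, $1+\lambda$, $1+\lambda+\gamma$, $1+\lambda+\gamma+\delta$ with $\lambda,\gamma,\delta>0$. They satisfy all strict comparisons between disjoint sets, except possibly those between the two sides of
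\[ c\succ ab,\qquad d\succ ac,\qquad d\succ ab,\qquad ad\succ bc,\qquad d\succ bc,\qquad d\succ abc . \]
The corresponding weight differences are $\gamma-1$, $\delta-1$, $\gamma+\delta-1$, $\delta-\lambda$, $\delta-\lambda-1$ and $\delta-\lambda-2$. Set $\gamma=3$ if the first statement is true, and $\delta=3$ if the second is true. Each of these two implies the third. Give any unassigned one of $\gamma,\delta$ the value $2/3$ if the third is true, and $1/3$ otherwise. The true ones among the last three statements form an initial segment, say of length $j$. Put $\lambda=\delta+3/4-j$. This is positive, since $j\ge2$ gives $d\succ bc\succeq ac$ and so $\delta=3$. Now each difference is positive if its statement is true and negative otherwise. For three elements take $\lambda=1$, with $\gamma=3$ if $c\succ ab$ and $\gamma=1/3$ otherwise.

\emph{One comparable pair.} Let the elements be $a,b$ and $x<y$, with $a\preceq b$. We use $w(a)=\alpha$ and $w(b)=\alpha+\gamma$ with $\alpha,\gamma>0$. The comparisons that remain to be considered set $w(x)$, $w(y)$ or their sum against one of four thresholds:
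\[
\begin{array}{c|cccc}
 & 1:\ \alpha & 2:\ \gamma & 3:\ \alpha+\gamma & 4:\ 2\alpha+\gamma\\ \hline
w(x) & x\succ a & ax\succ b & x\succ b & x\succ ab\\
w(y) & xy\succ ax & axy\succ bx & xy\succ bx & xy\succ abx\\
w(x)+w(y) & xy\succ a & axy\succ b & xy\succ b & xy\succ ab
\end{array}
\]
Let $X,Y,S$ be the sets of columns with a true entry in the three rows. If $1\notin X$ and $3\in S$, add $2$ to $Y$. This contradicts no strict comparison, because then $bx\preceq ab\preceq axy$. It suffices to place each of the three quantities above the thresholds in its set and below the others.

In each set, membership of $4$ implies that of $3$, which implies that of $1$ and $2$. Also $X\cup Y\subseteq S$. For $(p,q,r)=(1,2,3),(2,1,3),(1,3,4),(3,1,4)$ we have the rules
\begin{equation}\label{eq-rules}
p\in X,\ q\in Y\ \Rightarrow\ r\in S,\qquad\qquad p\notin X,\ q\notin Y\ \Rightarrow\ r\notin S .
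\end{equation}
For the last three triples use transitivity along $(b,ax,xy)$, $(ab,bx,xy)$ and $(ab,ax,xy)$. For the first triple, the left rule follows from $ab\preceq bx\prec axy$, and the right rule from our change of $Y$.

These properties prevent $\{1\}$ and $\{2\}$ from both occurring among $X,Y,S$. So we can decide which of $\alpha,\gamma$ is smaller in such a way that $X,Y,S$ are initial segments of the sorted thresholds $\theta_1<\theta_2<\theta_3<\theta_4$. Let their sizes be $i,j,l$. The rules are symmetric in $X$ and $Y$, so assume $i\le j\le l$. Take $(\theta_1,\theta_2)=(1,3)$ if $i=j=1$, and $(2,3)$ otherwise. Then $\theta_3=\theta_1+\theta_2$ and $\theta_4=\theta_3+\alpha$. With $\theta_0=0$ and $\theta_5=\infty$, suitable $w(x),w(y)$ exist iff
\[ \theta_i+\theta_j<\theta_{l+1}\qquad\text{and}\qquad\theta_{i+1}+\theta_{j+1}>\theta_l . \]

The first inequality is clear if $i=0$, if $i=j=1$, or if $l=4$. Otherwise \eqref{eq-rules} gives $l=3$. For $j=2$ the sum is at most $6<\theta_4$. For $j=3$ the rules give $\theta_i<\alpha$, as required.

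The second inequality is clear unless $l\ge j+2$. In that case, if $i=0$, the rules leave only $(j,l)=(0,2)$, where it reads $4>3$. If $i\ge1$, it can fail only for $i=1$, $j\le2$, $l=4$ and $\alpha=\theta_2$, which the rules exclude.
\end{proof}

\section{Lattices on Which Plausibility Suffices}\label{sec-class}

We now construct plausible orders that are not realisable. Call $\LL$ \emph{$k$-deceptive} if $P$ has a plausible order without ties that is $k$-consistent but not realisable.

\subsection{Breaking Ties}

A finite poset $Q$ is called \emph{complete} if adjoining a new least element $0$ and a new greatest element $1$ gives a lattice. Equivalently, any two elements with a common upper bound have a least one.

A \emph{difference vector} of $Q$ is a vector $\one_V-\one_U\in\R^Q$ with up-sets $U,V$. These are exactly the vectors $\one_A-\one_B$ in which the \emph{sides} $A,B$ are order-convex and every element of $A$ is adjacent to every element of $B$. Indeed, $A=V\setminus U$ and $B=U\setminus V$ have these properties. Conversely, add to both sides all elements outside $A\cup B$ that lie above an element of $A\cup B$.

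A \emph{tie} of a weighting $w$ of $Q$ is a non-zero difference vector $t$ with $w\cdot t=0$. Both sides of a tie are non-empty. We identify elements with unit vectors.

\begin{lemma}\label{lem-twist}
Let $Q\subseteq P$ be complete, and let $T$ be the set of ties of a weighting $w$ of $Q$. Let $k\ge3$, or let $k=2$ and assume that no three up-sets of $Q$ have equal weight. Suppose $\varepsilon:T\to\R$ agrees with a linear form on every set of at most $k$ ties, but not on all of $T$. Then $\LL$ is $k$-deceptive.
\end{lemma}

\begin{proof}
Subtract from $\varepsilon$ its orthogonal projection in $\R^T$ onto the restrictions of linear forms. The hypotheses still hold, $\varepsilon$ is odd and non-zero, and
\begin{equation}\label{eq-balance}
\sum_{t\in T}\varepsilon(t)\,t=0 .
\end{equation}
Set $\varepsilon(0)=0$, and fix a weighting $g$ of $P$ with distinct subset sums. For distinct up-sets $U,V$ of $P$ let $d$ be the restriction of $\one_V-\one_U$ to $Q$. Declare $U\prec V$ iff the first non-zero number among $w\cdot d$, $\varepsilon(d)$, $g(V)-g(U)$ is positive.

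By the assumption on $k$, $\varepsilon$ is additive along any three up-sets of $Q$ of equal weight. So $\prec$ is a linear order. It satisfies (M), and it satisfies (I) because it depends only on $\one_V-\one_U$. Given $k$ comparisons, let the linear form $\ell$ agree with $\varepsilon$ on the ties among their vectors $d$. Extend $w$ and $\ell$ by zero. For small $\delta>0$ the vector $w+\delta\ell+\delta^2g$ is positive and satisfies these comparisons.

Suppose $w'$ realises $\prec$. The map $\rho:P\to Q\cup\{0,1\}$ with $\rho(x)=\bigvee\{q\in Q\mid q\le x\}$, the join being taken in $Q\cup\{0,1\}$, is monotone and fixes $Q$. So an up-set $U$ of $Q$ is the trace of the up-set $\rho^{-1}(U+1)$ of $P$. Hence $w''(q)=w'(\rho^{-1}(q))$ satisfies $w''\cdot t>0$ for every tie with $\varepsilon(t)>0$. As $\varepsilon$ is odd and non-zero, this contradicts \eqref{eq-balance}.
\end{proof}

In particular, suppose that $T=\{\pm t_0,\dots,\pm t_m\}$ with $m\ge k$, where the $t_i$ form a minimal linearly dependent set. Then $\varepsilon(\pm t_0)=\pm1$, with $\varepsilon=0$ elsewhere, is as required.

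\subsection{The Eight Obstructions}

Table \ref{tab} defines posets $O_1,\dots,O_8$. Only the listed relations and their consequences hold. We put $\xi=\sqrt2$ and $\eta=\sqrt3$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|l|l|}
\hline
Poset & Weights & Ties up to sign\\ \hline\hline
$O_1$: $x<x'$; $y<y'$ & $x=y=1$, $x'=y'=\xi$ & $x-y$, $x'-y'$, their sum\\ \hline
$O_2$: antichain $a,x,x',y,y'$ & $x=1$, $x'=2$, $y=\xi$, & $a-p-q$ with $p\in\{x,x'-x\}$,\\
$O_3$: the same with $x'<y'$ & $y'=2\xi$, $a=1+\xi$ & $q\in\{y,y'-y\}$\\ \hline
$O_4$: $a$; $b$; $x<y<z$ & $a=x=z=1$, & $p-q$ with $p\in\{a,b-a\}$,\\
 & $b=2$, $y=\xi$ & $q\in\{x,z\}$\\ \hline
$O_5$: $a$; $b$; $x<y$; $x<z$ & $a=x=1$, $b=2$, & $p-q$ with $p\in\{a,b-a\}$,\\
$O_6$: the dual of $O_5$ & $y=\xi$, $z=1+\xi$ & $q\in\{x,z-y\}$\\ \hline
$O_7$: $a$; $x<x'$; $y<y'$; $y<x'$ & $x=x'=1$, $y=y'=\xi$, & $a-p-q$ with $p\in\{x,x'\}$,\\
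 & $a=1+\xi$ & $q\in\{y,y'\}$\\ \hline
$O_8$: $a$; $x,y<z<x',y'$ & $x=x'=1$, $y=y'=\xi$, & $a-z-p-q$ with $p\in\{x,x'\}$,\\
 & $z=\eta$, $a=1+\xi+\eta$ & $q\in\{y,y'\}$\\ \hline
\end{tabular}
\caption{The obstructions}\label{tab}
\end{table}

\begin{lemma}\label{lem-obstruct}
If $\LL$ contains some $O_i$, then $\LL$ is $2$-deceptive.
\end{lemma}

\begin{proof}
Each $O_i$ is complete, and a copy of it avoids $\top$. To obtain the last column of the table, compare the coefficients of $1,\xi,\eta$ in $w\cdot t=0$. Use that comparable elements cannot have opposite signs in $t$ and, for $O_4$, that $\{x,z\}$ is not convex. In every row the listed ties form a minimal dependent set. It has four members for $O_2,\dots,O_8$. For $O_1$ it has three members, and no three up-sets have equal weight. So Lemma \ref{lem-twist} applies with $k=3$ or $k=2$.
\end{proof}

\begin{lemma}\label{lem-structure}
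If $\LL$ contains none of $O_1,\dots,O_8$, then every knot in $P$ is small.
\end{lemma}

\begin{proof}
Let $K$ be a knot with more than one element, and let $H$ be obtained by deleting its leaves. By Lemma \ref{lem-knot}, $H$ is non-empty, connected and bridgeless. A chordless $4$-cycle is a copy of $O_1$, so $H$ is chordal by (G3).

If $H$ has a cut vertex $a$, take triangles through $a$ in two different blocks. By (G1) their other vertices satisfy $x,y<x',y'$. Together with the join $z=x\vee y$ in $\LL$ we get $O_8$. So $H$ is a point or is $2$-connected.

Suppose $|H|\ge5$. A chordal graph has a vertex whose neighbours form a clique \cite{golumbic}. Deleting it preserves $2$-connectivity as long as three vertices remain. So $H$ has an induced subgraph that consists of a $2$-connected chordal graph on four vertices and a fifth vertex attached to a clique of size at least two. The graph on four vertices is a clique or a clique minus an edge. The comparable pairs among the five elements therefore form the empty graph, one edge, a path with two edges, a path with three edges, or a triangle. These give $O_2$, $O_3$, $O_5$ or $O_6$, $O_7$, and $O_4$, respectively. Hence $|H|\le4$, and $H$ is small.

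Finally suppose a leaf is attached to $a\in H$. As $H-a$ is connected or empty, we may assume by (G1) and duality that the leaf lies above $H-a$. Choose a maximal leaf $x$ with these two properties. An element above $x$ is not in $H$, so it is a leaf. Its neighbour is not below $x$ and therefore equals $a$, contrary to the choice of $x$. So $x$ is maximal in $K$, contradicting Lemma \ref{lem-knot}. Thus $K=H$.
\end{proof}

\begin{theorem}\label{thm-class}
For a finite lattice $\LL$ the following are equivalent.
\begin{enumerate}
\item Every plausible $h$ has a ranking-preserving matching measure.
\item Every plausible $h$ for which $h(\cdot,\LL)$ is injective has a ranking-preserving matching measure.
\item None of $O_1,\dots,O_8$ is a subposet of $\LL$.
\item Every maximal knot of $P$ is small.
\end{enumerate}
\end{theorem}

\begin{proof}
(1)$\Rightarrow$(2) is trivial. (2)$\Rightarrow$(3) follows from Lemmas \ref{lem-obstruct} and \ref{lem-translate}. (3)$\Rightarrow$(4) is Lemma \ref{lem-structure}. (4)$\Rightarrow$(1) follows from Lemmas \ref{lem-small}, \ref{lem-glue} and \ref{lem-translate}.
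\end{proof}

\begin{example}
A lattice of width two, of any size, has property (1) iff it avoids $O_1$. A Boolean lattice with three distinct atoms $a,b,c$ never has it, because $a<a\vee b$ and $c<b\vee c$ form a copy of $O_1$.
\end{example}

\section{Lattices That Require Long Constraints}\label{sec-lower}

This section shows that every large knot makes $\LL$ deceptive. Fix $k\ge3$. In a lattice that is not $k$-deceptive we bound first the degrees and then the distances within a knot. Both bounds use the following criterion. It describes a relation between weights that is visible at two distant places but nowhere between them.

\begin{lemma}\label{lem-ends}
Let $Q\subseteq P$ be complete and $Z\subseteq Q$. Let $w$ be an integer weighting of $Z$, and let $v\in\R^Z$ and $\pi:Z\to\mathbb Z$. Here a tie means a non-zero difference vector of $Q$ that is supported in $Z$ and orthogonal to $w$. Call a tie $t$ \emph{neutral} if $v\cdot t=0$. Its \emph{positions} are the $\pi(x)$ with $t(x)v(x)\ne0$. Suppose that for some $c>0$ and some $p$:
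\begin{itemize}
\item[\rm(a)] the vectors in $\R^Z$ orthogonal to all neutral ties are spanned by $w$ and $v$;
\item[\rm(b)] any two positions of a tie differ by at most $c$;
\item[\rm(c)] every tie with a position in $[p,p+kc]$ is neutral, and there is a non-neutral tie on each side of this interval.
\end{itemize}
Then $\LL$ is $k$-deceptive.
\end{lemma}

\begin{proof}
Extend $w$ to $Q$ by positive values that, together with $1$, are linearly independent over $\mathbb Q$. This creates no further ties. Put $\varepsilon(t)=v\cdot t$ if all positions of $t$ are below $p$, and $\varepsilon(t)=0$ otherwise.

By (b), a tie has positions both $<p+jc$ and $\ge p+jc$ for at most one $j\in\{0,\dots,k\}$. Given $k$ ties, choose a $j$ for which none of them does. By (c), $\varepsilon$ agrees on them with the linear form obtained by restricting $v$ to $\{x\mid\pi(x)<p+jc\}$.

Let $t$ and $t'$ be non-neutral ties to the left and right of the interval. Some $t-\lambda t'$ is orthogonal to $v$ and $w$, so by (a) it is a combination of neutral ties. Since $\varepsilon$ vanishes on these and on $t'$, but not on $t$, it is not linear. Apply Lemma \ref{lem-twist}.
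\end{proof}

\subsection{Bounding the Degrees}

The next lemma concerns products of chains, for which sharper bounds of the same kind are given in \cite{fishburn96,fishburn97,fishburn01}. We need it inside an arbitrary lattice, and so derive it from Lemma \ref{lem-twist}.

\begin{lemma}\label{lem-dense}
$\LL$ is $k$-deceptive if it contains an antichain of size $19(k+2)$, or two distinct elements that are both adjacent to every member of a chain of size $4k-1$.
\end{lemma}

\begin{proof}
Let $m\in\{k+1,k+2\}$ be even. Suppose no value occurs $m-1$ or more times in $y\in\{-1,0,1\}^m$. Then there are two disjoint pairs of coordinates on each of which $y$ is non-constant. A uniformly random $r\in\{-1,1\}^m$ with sum zero is non-constant on both pairs with probability $\frac{m(m-2)}{4(m-1)(m-3)}\ge\frac14$. Of the four sign arrangements on the pairs, at least one gives $|r\cdot y|\ge2$. Since $3^m(15/16)^{18m}<1$, there are $18m$ such vectors $r$ with the property that every $y$ as above has $|r\cdot y|\ge2$ for one of them.

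Use these vectors and the differences $e_i-e_1$ of unit vectors ($2\le i\le m$) as the rows of a matrix. Its kernel consists of the constant vectors, so its $m$ columns form a minimal dependent set. If the image of $y\in\R^m$ has entries in $\{-1,0,1\}$ and $y_1=0$, then $y\in\{-1,0,1\}^m$, and $y$ is constant or of the form $\text{constant}\pm e_i$. So up to sign the columns are the only non-zero $\{-1,0,1\}$-vectors in the column space. A generic $w$ orthogonal to this space is orthogonal to no other such vector. In particular its coordinates are non-zero, and after negating some rows they are positive. Apply Lemma \ref{lem-twist} to an antichain indexed by the $19m-1$ rows.

Next let $Q$ consist of $a,b$ and a chain $z_1<\dots<z_{4k-1}$ of common neighbours. It is complete. List the $4k$ integer points $(\alpha_i,\gamma_i)$, $0\le i<4k$, on the boundary of $[0,k]^2$ by increasing $\alpha_i+\gamma_i\xi$. Put $w(a)=1$ and $w(b)=\xi$, and choose $w(z_i)$ so that all vectors
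\[ \varphi_i=z_1+\dots+z_i-\alpha_ia-\gamma_ib \]
are orthogonal to $w$. The $\varphi_i$ are affinely independent. Every tie is $\varphi_j-\varphi_i$ for two points that are consecutive on the boundary or are the two neighbours of a corner. All consecutive pairs give ties. Let $\varepsilon$ be the signed angle between the two points, seen from the centre of the square. Its sum around the boundary is non-zero, so it is not linear. For any $k$ ties some ray from the centre misses the $k$ corresponding segments. A branch of the angle function off this ray shows that $\varepsilon$ is linear on these ties.
\end{proof}

\begin{lemma}\label{lem-degree}
If $\LL$ is not $k$-deceptive, then all degrees in a knot $K\subseteq P$ are less than $19(k+2)(10k+3)$.
\end{lemma}

\begin{proof}
We work in $K$. Suppose $a$ has at least that many neighbours. By Lemma \ref{lem-dense} and Dilworth's theorem, they contain a maximal chain $z_1<\dots<z_n$ with $n\ge10k+3$. By the same lemma and (G2), any element other than $a$ is adjacent to an interval of at most $4k-2$ members of this chain. If it is adjacent to $z_1$ or $z_2$, it therefore lies below $z_{4k+1}$.

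We claim that $a$ has neighbours $y_1,y_2<z_{4k+1}$ such that either
\begin{itemize}
\item[(i)] $y_1$ and $y_2$ are adjacent, or
\item[(ii)] $y_1<y_2$, and both are adjacent to some $a'$ with $a'<a$ and $a'<z_{4k+1}$.
\end{itemize}
Assume (i) fails. Then every neighbour of $a$ is comparable with $z_1$ and $z_2$, so by maximality it equals $z_1$ or is $\ge z_2$. The down-set $\{x\mid x<a\}+z_1$ does not give a thin cut. So there is an edge $xy\ne z_1a$ with $x$ inside it and $y$ outside. If $x=z_1$, then $y>a$, and $y$ is adjacent to the whole chain, which is impossible. So $x<a$. Then $y$ is a neighbour of $a$, and $y\ge z_2$. It follows that $x$ is adjacent to $z_1$ and $z_2$, which gives (ii).

Rename $z_{4k+1},\dots,z_{n-4k}$ as $y_3,\dots,y_{m-2}$, where $m\ge2k+7$. The dual claim provides $y_{m-1},y_m$ and possibly $a''>a$. Let $Q=Z$ consist of $a$, the $y_i$, and those of $a',a''$ that occur. This poset is complete: adjacent pairs at the lower end have join $y_3$, those at the upper end have no upper bound, and the only possible upper bound of $a$ and $y_i$ is $a''$.

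Give $a$ weight $2$ and all other elements weight $1$. Put $v(a)=0$, $v(y_i)=(-1)^i$ and $\pi(y_i)=i$. Let $a'$ and $a''$ take their values of $v,\pi$ from $y_1$ and $y_m$. The neutral ties $a-y_i-y_{i+1}$, $a'-y_1$ and $a''-y_m$ give condition (a) of Lemma \ref{lem-ends}. A tie involving one of $y_3,\dots,y_{m-2}$ sets $a$ against a convex pair. By convexity, any other tie involves only one of the two ends. So (b) holds with $c=2$, and ties with a position in $[4,m-3]$ are neutral. The tie $y_1-y_2$ or $a'-y_2$ and its counterpart at the upper end are not neutral. Thus $\LL$ is $k$-deceptive, a contradiction.
\end{proof}

\subsection{Bounding the Distances}

\begin{lemma}\label{lem-distance}
There is an absolute constant $C_0$ such that $\LL$ is $k$-deceptive whenever some knot in $P$ has diameter at least $C_0k$.
\end{lemma}

\begin{proof}
We lay two tracks through the knot. Their weights will be in ratio $1$ at both ends, while in the middle the ratio is too large to be revealed by a single tie.

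\emph{Step 1: a subposet of bounded degree.}
Choose non-leaves $s<s'$ at distance at least $C_0k-2$ in the knot. By Lemma \ref{lem-knot} and Menger's theorem they are joined by two edge-disjoint paths. Let $S$ be a minimal vertex set containing two such paths. Its blocks form a sequence $B_1,\dots,B_r$ with cut vertices $a_1,\dots,a_{r-1}$, and we put $a_0=s$, $a_r=s'$. Each $B_i$ is $2$-connected, so it contains two internally disjoint paths from $a_{i-1}$ to $a_i$, called its \emph{arcs}. If $a_{i-1}$ and $a_i$ are adjacent, take that edge as one arc. By minimality the arcs cover $S$. In the adjacent case $B_i$ is a chordless cycle, and otherwise both arcs are chordless.

An inner vertex of an arc has no two non-consecutive neighbours in the interior of the other arc, since a detour through it would save a vertex. So all degrees in $S$ are at most $4$. By (G1), the part of $S$ before a cut vertex lies below the part after it. Choosing one arc in each block, the single edge where there is one, gives a chordless path to which (G3) applies.

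Let $Q$ be the set of joins in $\LL$ of non-empty subsets of $S$, with $\top$ removed. It is complete, and $x\mapsto\{y\in S\mid y\le x\}$ embeds it into the down-sets of $S$. Incomparable down-sets differ in size by at most $3$, since their two set differences are completely joined by edges. By (G4), a down-set of size $j$ contains the first $j-8$ elements of a fixed linear extension of $S$ and is contained in the first $j+8$. Hence all degrees in $Q$ are at most an absolute constant $\Delta$. From now on covers and difference vectors refer to $Q$. Let $\pi$ number $Q$ along a linear extension, and put
\[ c=4\Delta,\qquad N=2\Delta+1,\qquad M=2(k+4)c+12 . \]
Every tie has at most $2\Delta$ elements in its support. By (G4), their $\pi$-values differ by at most $c$, which is condition (b) of Lemma \ref{lem-ends}.

\emph{Step 2: two tracks.}
We ignore $B_1$ if $a_0a_1$ is an edge, and $B_r$ if $a_{r-1}a_r$ is an edge. In every other block we choose two disjoint chordless paths. The path $W_i$ is the interior of an arc, with first vertex $f_i$ and last vertex $l_i$. The path $A_i$ ends in $a_i$. They will satisfy
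\begin{equation}\label{eq-track}
\text{no vertex of $A_i\cup W_i$ lies strictly below $f_i$ or strictly above $l_i$.}
\end{equation}

If $a_{i-1}a_i$ is an edge, it is $A_i$, and $W_i$ consists of the remaining one or two vertices. The vertex $a_i$ has a neighbour in $B_{i+1}$, which is above $f_i$. So $a_i\not<f_i$. Dually $a_{i-1}\not>l_i$, and \eqref{eq-track} holds.

Otherwise let the arcs have interiors $x_1,\dots,x_m$ and $y_1,\dots,y_n$. Every vertex of $B_i$ other than $a_{i-1},x_1,y_1$ is above $a_{i-1}$, hence not below $x_1$ or $y_1$. The dual holds at $a_i$. If \eqref{eq-track} holds with one interior as $W_i$ and the whole other arc as $A_i$, we make that choice. If not, then after renaming $y_1<x_1$ and $y_n<x_m$, and we call $B_i$ \emph{crossed}. With $y_{n+1}=a_i$ we then put $W_i=(x_1,\dots,x_m)$ and $A_i=(y_2,\dots,y_{n+1})$, and \eqref{eq-track} holds again. In a crossed block $y_2$ is adjacent to $x_1$, since $y_2<x_1$ would give $a_{i-1}<x_1$, and $y_2>x_1$ would give $y_2>y_1$. So if $A_i$ is a single vertex, then $m=n=1$ and $B_i$ is a chordless $4$-cycle. Such a block is called \emph{plain}.

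The vertices of the $A_i$, in their natural sequence, are the \emph{pivots}. They are obtained from a chordless $s$--$s'$ path by omitting pairwise non-consecutive vertices and boundedly many vertices at the ends. So each pivot is below all pivots at least two places later. For large $C_0$ there are at least $4NM$ pivots.

For consecutive blocks choose a saturated chain $R_i$ from $l_{i-1}$ up to $f_i$, passing through $y_1$ if $B_i$ is crossed. By (G2), $a_{i-1}-z-z'$ is a difference vector for all consecutive $z,z'$ in $R_i$. In a crossed block the same holds for $y_2-z-z'$, where $z,z'$ are the last two elements of $R_i$. An inner element of $R_i$ is below $f_j$ for $j\ge i$ and above $l_j$ for $j<i$. By \eqref{eq-track} it lies on no $A_j$, no $W_j$ and no other $R_j$. We can therefore colour the vertices of the $W_i$ and $R_i$ with two colours, constant on each $W_i$ and alternating along each $R_i$.

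\emph{Step 3: rising and falling edges.}
Let $pq$ be an edge of $A_i$, with $p$ before $q$. A \emph{helper} for $B_i$ is an element $z\in Q$ that is not a pivot, is neither strictly below $f_i$ nor strictly above $l_i$, and is equal or adjacent to a vertex of $W_i$. Note that a coloured helper lies in $W_i$. Call $pq$ \emph{rising} if $q-p-z$ is a difference vector for some helper $z$, and \emph{falling} if $p-q-z$ is one for some helper $z$.

We claim that, starting at any edge of $A_i$ and moving forward, we meet a rising edge of $A_i$ within five edges. By \eqref{eq-track} and (G1), every vertex of $A_i$ has a neighbour in $W_i$. So $pq$ lies on a chordless cycle whose other vertices are in $W_i$. If it is a triangle, its third vertex is the required helper. Otherwise it is $p,q,u',u$ by (G3). Let $z$ be the element next to $p$ on a saturated chain between $p$ and $u'$. Then $\{p,z\}$ is convex, and $z$ is adjacent to $q$ and $u$ by (G2). By \eqref{eq-track}, $z$ is a helper showing that $pq$ is rising, unless $z$ is a pivot.

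If $z$ is a pivot, it lies in $B_i$, being adjacent to $u$. In a crossed block $a_{i-1}$ has no neighbour in $A_i$, so $z\in A_i$. Thus $z$ is the successor of $q$ on $A_i$. Now $q,z,u,u'$ is a chordless cycle, and we repeat the argument with the edge $qz$ and the same pair $u,u'$. This pair has at most six other neighbours in $S$, which proves the claim.

In the same way, moving backward we meet a falling edge. So both kinds of edge occur among any five consecutive edges of $A_i$, and both occur in every $A_i$ that has an edge.

\emph{Step 4: a long run of plain blocks.}
Suppose $m=M-10$ consecutive blocks are plain, and renumber their end vertices as $a_0<\dots<a_m$. Their other vertices form a chain. Refine it to a saturated chain $z_0<\dots<z_n$ with the same ends, and let $Z$ consist of the $a_i$ and the $z_j$. Give $a_1,\dots,a_{m-1}$ weight $2$ and $v$-value $0$. Give all other elements weight $1$, and put $v(z_j)=(-1)^j$, $v(a_0)=v(z_0)$, $v(a_m)=v(z_n)$.

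By (G2), each pair $z_j,z_{j+1}$ forms a neutral tie with some inner $a_i$, and consecutive inner $a_i$ share such a pair. Together with $a_0-z_0$ and $a_m-z_n$ this gives condition (a) of Lemma \ref{lem-ends}. A tie avoiding $a_0$ and $a_m$ sets some inner $a_i$ against an even number of consecutive $z_j$, so it is neutral. The ties $a_0-z_1$ and $a_m-z_{n-1}$ are not neutral. Since $\pi(a_m)-\pi(a_0)\ge m\ge(k+3)c$, condition (c) holds, and we are done in this case.

\emph{Step 5: the remaining case.}
Take $4N$ disjoint stretches of $M$ consecutive pivots. If Step 4 does not apply, each stretch contains five consecutive edges of some $A_i$, or a whole $A_i$ that has an edge. So it contains a rising and a falling edge of the same $A_i$. Among the stretches choose $2N-1$ whose paths $W_i$ have the same colour, say white; call the other colour black. Select the rising edges in the first $N-1$ of these stretches and the falling edges in the last $N-1$, each with a helper.

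Keep the blocks from that of the first selected edge to that of the last. Let $Z$ consist of their paths $A_i,W_i$, the chains $R_i$ between them, and the selected helpers. Define weights as follows.
\begin{itemize}
\item The first pivot has weight $1$. Along the pivots the weight grows by $1$ at each selected rising edge, drops by $1$ at each selected falling edge, and is otherwise constant.
\item White vertices and helpers have weight $1$.
\item Black vertices of $R_i\cup W_i$ have weight $w(a_{i-1})-1$.
\end{itemize}
The last rule is consistent, because a block with black $W_i$ has no selected edge. It gives positive values, because the cut vertices concerned come after the first selected edge and before the last. Let $v=0$ on white vertices and helpers, and $v=1$ on the rest of $Z$.

Each of the following is a neutral tie: an equality along an edge of $W_i$; an equality between a helper and a neighbour of it in $W_i$; an equality along an unselected edge of $A_i$; the vector of Step 3 at a selected edge; the vectors of Step 2 along $R_i$. Proceeding block by block, we see that a vector orthogonal to these ties is determined by its values at the first pivot and the first white vertex. As $w$ and $v$ are independent, condition (a) holds.

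Let $p^*$ and $q^*$ be the first and the last pivot of weight $N$. The middle stretch lies between them, so $\pi(q^*)-\pi(p^*)\ge(k+4)c$. No pivot preceding $p^*$ is above $p^*$. If the last selected rising edge lies in $A_i$, then the black vertices preceding $W_i$ are below $f_i$, so by \eqref{eq-track} they are not above $p^*$ either. The dual statements hold for $q^*$. Hence every $x\in Z$ with $p^*<x<q^*$ has
\[ (w(x),v(x))\in\{(1,0),\ (N-1,1),\ (N,1)\}, \]
and so $|w(x)-Nv(x)|\le1$.

By (G4), a tie $t$ with a position in $[\pi(p^*)+2c,\pi(q^*)-2c]$ is supported on such elements. Then $N|v\cdot t|=|(w-Nv)\cdot t|\le2\Delta<N$, and $t$ is neutral. On the other hand, the first and the last pivot of $Z$ have weight $1$, and each forms a non-neutral tie with a white neighbour. The first is not above $p^*$ and the last is not below $q^*$, so by (G4) these ties lie on opposite sides of the interval. Thus (c) holds, and Lemma \ref{lem-ends} completes the proof.
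\end{proof}

\begin{theorem}\label{thm-lower}
There is an absolute constant $C$ such that, for all $k\ge3$, every finite lattice with $\beta(\LL)\ge Ck^3$ is $k$-deceptive. Consequently every finite lattice satisfies
\[ \kappa(\LL)\le\beta(\LL)\le C\,(\kappa(\LL)+3)^3 . \]
\end{theorem}

\begin{proof}
If $\LL$ is not $k$-deceptive, each knot has maximum degree $D=O(k^2)$ and diameter $O(k)$ by Lemmas \ref{lem-degree} and \ref{lem-distance}. Join the first and last elements of a linear extension of the knot by a shortest path. By (G4) each edge advances fewer than $2D$ places, so the knot has $O(k^3)$ elements. The inequalities follow from Theorem \ref{thm-local} and the fact that $\LL$ is not $(\kappa(\LL)+3)$-deceptive.
\end{proof}

If $\LL$ consists of an $n$-element antichain with a top and a bottom, then $\beta(\LL)=n$ for $n\ge3$, and Lemma \ref{lem-dense} gives $\kappa(\LL)\ge n/19-O(1)$. So the first inequality has the right order of magnitude.

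\subsection{Constraints of Bounded Arity}

An \emph{ordinal constraint of arity $m$} on $\LL$ is an arbitrary rule that accepts or rejects a tuple $(\F_1,\dots,\F_m)$ of filters, given the tuple and the relative order of the numbers $h(\F_i,\F_j)$ and $1$. A function $h$ satisfies it if all tuples are accepted. The rule may depend on $\LL$. Each of the eight plausibility constraints is of this kind, and so is any finite conjunction of such constraints.

\begin{theorem}\label{thm-arity}
For a class of finite lattices the following are equivalent.
\begin{enumerate}
\item There is an $m$ such that, on each lattice of the class, some ordinal constraint of arity $m$ is satisfied by a plausible $h$ exactly when $h$ has a ranking-preserving matching measure.
\item $\beta$ is bounded on the class.
\end{enumerate}
\end{theorem}

\begin{proof}
Constraint (9) of Theorem \ref{thm-local} has arity at most $2\beta(\LL)+1$, so (2) implies (1).

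Suppose $\beta$ is unbounded, and let $m$ be given. By Theorem \ref{thm-lower} some lattice of the class has a non-realisable plausible order without ties that is $(m^4+3)$-consistent. Define $h$ from it by \eqref{eq-h}. For any $m$-tuple of filters, some weighting orders the sets $\F_i\cap\F_j$ in the same way. Apply \eqref{eq-h} to the order induced by this weighting. The result is a plausible $h'$ with a ranking-preserving matching measure.

In \eqref{eq-h}, the value is $1$ iff $\G\subseteq\F$. Otherwise $u(\F\cap\G)/2\le1-h(\F,\G)<u(\F\cap\G)$. So the values below $1$ are ordered first by the rank of $\F\cap\G$ and then, in reverse, by the rank of $\G$. Hence $h$ and $h'$ have the same order pattern on the tuple. A constraint as in (1) accepts the tuple for $h'$, and so for $h$. As the tuple was arbitrary, $h$ satisfies the constraint, although it has no ranking-preserving matching measure.
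\end{proof}

\section{Conclusions}\label{sec-concl}

Whether an expert's rankings can be captured by weights is decided inside the knots of the concept lattice. The eight plausibility constraints suffice exactly when all maximal knots are small. Ordinal constraints of bounded arity suffice exactly when the knots have bounded size. Both conditions can be checked on the knowledge base before any expert is consulted.

Our bounds determine $\kappa(\LL)$ only up to a polynomial. It remains open whether $\kappa(\LL)+1$ is always within a constant factor of $\beta(\LL)$. We have also not addressed the stronger notion of total preservation from \cite{source}, which leads to quadratic rather than linear inequalities in the weights.

\end{document}
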